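# On the Length of Paths to Well-Conditioned Instances in Conic and Nonconic Convex Optimization

Claude

*Autonomous unpublished manuscript*

We study the set of well-posed data $d=(A,b,c)$ for the problem

$$\min\{c^tx \mid Ax-b\in C_Y,\ x\in P\},$$

where $C_Y\ne\mathbb R^m$ is a closed convex cone and the ground-set $P$ is a closed convex set containing no line. Call a change of data a safe step if its size is at most half the distance to primal or dual infeasibility. We ask how many safe steps are needed, in the worst case, to reduce the condition number from $\kappa$ to a constant, with $P$ and $C_Y$ fixed. If $P$ is a cone or a polyhedron, then $O(\sqrt\kappa)$ steps suffice. This order is attained by linear and semidefinite programs, although the analogous count for systems of equations is logarithmic. The square-root bound does not extend to general ground-sets. For these, $O(\kappa)$ steps suffice, and every order $\kappa^\theta$ with $1/2\le\theta\le1$ occurs. The linear order occurs for a ground-set within bounded distance of the three-dimensional second-order cone.

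*Key words:* condition number; condition metric; convex optimization; ground-set model; continuation

---

**1. Introduction.** Freund and Ordóñez [4] carried Renegar's theory of condition numbers [9, 10] from conic problems to the ground-set model

$$(GP_d)\qquad \min\{c^tx \mid Ax-b\in C_Y,\ x\in P\}.$$

Here $P\subseteq\mathbb R^n$ is a closed convex set, $C_Y\subseteq\mathbb R^m$ is a closed convex cone, and only the data $d=(A,b,c)$ may be perturbed. Let $\rho_P(d)$ be the distance from $d$ to the instances that are infeasible, and $\rho_D(d)$ the distance to those whose Lagrangian dual is infeasible. Put

$$\rho(d):=\min\{\rho_P(d),\rho_D(d)\},\qquad C(d):=\|d\|/\rho(d).$$

We call $d$ *well-posed* if $\rho(d)>0$.

The perturbation theory built on these quantities is local. For example, the bound on changes in the optimal value in [4, Theorem 6.3] requires $\|\Delta d\|<\rho(d)$. To compare distant instances, one applies such bounds repeatedly. We therefore call a move from a well-posed $d$ to $d'$ a *safe step* if

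$$\|d'-d\|\le\tfrac12\rho(d).$$

Fix a sufficiently large constant $\kappa_0$, as specified in §2. Let $N(\kappa)$ be the least integer such that every instance with $C(d)\le\kappa$ can be taken to one with condition number at most $\kappa_0$ in at most $N(\kappa)$ safe steps. A safe step can be reversed in two safe steps, so $N(\kappa)$ also measures the best possible continuation from an easy instance to a given one.

How fast does $N(\kappa)$ grow, and does it matter whether $P$ is a cone? The second question is prompted by a closing observation of [4]: $\rho_P$ depends on all of $P$, whereas $\rho_D$ depends only on its recession cone. A chain of safe steps has to protect both distances at once.

The closest earlier work concerns equations. Counting safe steps is a discrete form of measuring the length $\int\|\dot d\|/\rho(d)$, which defines the quasihyperbolic metric of Gehring and Palka [6]. Shub [11] bounded the cost of homotopy methods for polynomial systems by a condition length of this kind. Beltrán and Shub [2] constructed paths whose length is logarithmic in the condition numbers of the endpoints, and Beltrán et al. [1] studied the metric for matrices. In optimization, Yıldırım and Wright [12] used condition measures to bound the perturbations that a warm start can absorb. Epelman and Freund [3] improved the conditioning of conic systems by preconditioners, with no restriction on the size of the change. Nguyen [7] related the asymptotic shape of a convex set to the rate at which minimizers escape to infinity. To our knowledge, the growth of $N(\kappa)$ has not been studied, even for linear programming.

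Our results, for ground-sets containing no line, are as follows. In §2, we show that $N(\kappa)=O(\kappa)$. In §3, we prove a sublinear bound governed by the shape of $P$ at infinity. It gives $O(\sqrt\kappa)$ for all cones and polyhedra $P$, whatever $C_Y$ may be. In §4, we prove matching lower bounds for problems in inequality form and in standard form. We also construct ground-sets for which $N(\kappa)$ has order exactly $\kappa^\theta$, for each $\theta\in[1/2,1]$. Section 5 discusses what remains open.

**Notation and general assumptions.** Vector norms are Euclidean and $\|d\|:=\max\{\|A\|,\|b\|,\|c\|\}$, with the operator norm on $A$. Other norms affect only the constants. We write $B(a,r)$ for a closed ball, $e_i$ for a coordinate vector, and $S^*$ for the positive dual of a cone $S$. The recession cone of $P$ is $R$, and

$$C:=\operatorname{cl}\{(x,t)\mid t>0,\ x\in tP\}=\{(x,t)\mid t>0,\ x\in tP\}\cup(R\times\{0\}).$$

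Constants, including those implicit in $O(\cdot)$, $\gtrsim$ and $\asymp$, may depend on $P$, $C_Y$ and $\kappa_0$, but not on the data. Estimates of $N(\kappa)$ refer to large $\kappa$. Unless stated otherwise, we assume the following.

**Assumption 1.1.** *$P$ is nonempty and contains no line.*

**Assumption 1.2.** *$C_Y\ne\mathbb R^m$, and some instance is well-posed.*

Neither $P$ nor $C_Y$ is required to have interior.

**2. Primal and dual margins, and a linear bound.**

**2.1. Margins.** By Assumption 1.1 the cone $C$ is pointed. Fix $\ell=(f,f_0)\in\operatorname{int}C^*$ and define the compact convex sets

$$Z:=\{z=(x,t)\in C\mid \ell^tz=1\},\qquad Z_\infty:=\{(x,t)\in Z\mid t=0\}.$$

For an instance $d$, write $M:=[A,-b]$ and $c(z):=c^tx$, and let $Q_d:=MZ-C_Y$. Define

$$\mu_P(d):=\max\Big\{0,\ \min_{y\in C_Y^*,\,\|y\|=1}\ \max_{z\in Z}\ y^tMz\Big\},$$

$$\mu_D(d):=\min_{\xi\in Z_\infty}\max\{\operatorname{dist}(M\xi,C_Y),\,c(\xi)\},$$

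and $\mu(d):=\min\{\mu_P(d),\mu_D(d)\}$. If $P$ is bounded, then $\mu_D=\infty$.

The support function of the closed convex set $Q_d$ equals $\max_{z\in Z}y^tMz$ on $C_Y^*$ and $+\infty$ elsewhere. Hence, for $\nu>0$,

$$\mu_P(d)\ge\nu\iff B(0,\nu)\subseteq Q_d.$$

Replacing $M$ by $M-v\ell^t$ replaces $Q_d$ by $Q_d-v$. We call this *translation by $v$*. The use of inscribed balls and rank-one perturbations follows Renegar [10], Freund and Vera [5], and Peña [8].

Proposition A.1 in the appendix gives

$$\rho_P\asymp\mu_P,\qquad \rho_D\asymp\mu_D. \tag{1}$$

Indeed, for fixed $y$, the minimum over $(s,u)$ in that proposition is a distance from $M^ty$ to $-C^*$. By duality it equals $\max\{y^tMz\mid z\in C,\ \|x\|+|t|\le1\}$. The remaining differences are normalizations of $z$ and $\xi$. By (1), a polygonal path of length $l$ on which $\mu\ge\nu$ can be traversed in $O(1+l/\nu)$ safe steps.

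**2.2. The linear bound.**

**Theorem 2.1.** *There is a constant $\kappa_*$, depending only on $P$ and $C_Y$, such that every well-posed $d$ can be taken in $O(C(d))$ safe steps to an instance with condition number at most $\kappa_*$.*

From now on $\kappa_0$ is any fixed number with $\kappa_0\ge\kappa_*$, so that $N(\kappa)=O(\kappa)$. The proof uses a lemma that thickens $Q_d$ at no cost to either margin.

**Lemma 2.1.** *There is a constant $\gamma>0$ with the following property. Let $d$ be well-posed, $\|d\|\le2$, and $0<\sigma\le1$. Then there is $d'$ with $\|d'-d\|\le\sigma$ such that $\mu\ge\mu(d)$ on $[d,d']$ and*

$$B(a^0,\gamma\sigma)\subseteq Q_{d'}\quad\text{for some }a^0\text{ with }\|a^0\|=O(1).$$

**Proof.** Let $V:=\operatorname{span}C$ and $E:=C_Y^\perp$, and let $\Pi$ be the orthogonal projection onto $E$. Because $0\in\operatorname{int}Q_d$, the map $\Pi M:V\to E$ is onto. Let $\sum_i\sigma_iu_iv_i^t$ be its singular value decomposition, which is empty if $E=\{0\}$. For $0\le\lambda\le1$, put

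$$M_\lambda:=M+\lambda\sum_i(\sigma-\sigma_i)^+u_iv_i^t,\qquad G_\lambda:=I+\lambda\sum_i(\sigma/\sigma_i-1)^+u_iu_i^t.$$

Then $M_\lambda=G_\lambda M$ on $V$. The map $G_\lambda$ fixes $C_Y$ pointwise and shortens no vector, so neither margin falls below its initial value. Let $d'$ have matrix $M_1$ and objective $c$.

Fix $z^0\in\operatorname{relint}Z$ and $w^0\in\operatorname{relint}C_Y$, and put $a^0:=M_1z^0-w^0$. Then $Q_{d'}-a^0$ contains $M_1\zeta+w$ whenever $\zeta\in V\cap\ell^\perp$ and $w\in E^\perp$ have norms below a positive constant. It suffices to write every $a\in\mathbb R^m$ in this form with $\|\zeta\|,\|w\|=O(\|a\|/\sigma)$.

Choose $\zeta'\in V$ with $\Pi M_1\zeta'=\Pi a$ and $\|\zeta'\|\le\|a\|/\sigma$. Choose $\bar z\in Z$ with $M_1\bar z\in C_Y$. Then $\zeta:=\zeta'-(\ell^t\zeta')\bar z$ and $w:=a-M_1\zeta$ are as required. $\square$

**Proof of Theorem 2.1.** By scale invariance, assume $\|d\|=1$. Apply Lemma 2.1 with $\sigma=1$. Next add a bounded positive multiple of $f$ to $c$, so that $c(\xi)\ge1$ on $Z_\infty$. This decreases neither margin, and afterwards $\mu_D\ge1$ for every $M$. Finally, translate by $\lambda a^0$ as $\lambda$ runs from $0$ to $1$.

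The whole path has length $O(1)$, and by convexity $\mu\ge\min\{\mu(d),\gamma,1\}$ along it. Its endpoint has bounded norm and satisfies $\mu\ge\min\{\gamma,1\}$. $\square$

**3. Sublinear upper bounds.** We first state the results of this section and then give the proofs. The relevant property of $P$ is how nearly a point of $Z$ can be pushed twice as far from the face $Z_\infty$.

**Definition 3.1.** Let $1<q\le2$. The set $P$ has *order $q$ at infinity* if it is bounded, or if for some choice of $\ell$ (which we then use) there is a constant $L$ with the following property. For each $z\in Z$, with $D:=\operatorname{dist}(z,Z_\infty)$, there are $\xi\in Z_\infty$ and $z'\in Z$ such that

$$\|z-\xi\|\le LD,\qquad \|z'-(2z-\xi)\|\le LD^q. \tag{2}$$

**Proposition 3.1.**

1. *If $P$ is the sum of a compact convex set and a closed convex cone, then $P$ has order $2$ at infinity.*
2. *For $p\ge2$, the set $P_p:=\{x\in\mathbb R^2\mid x_2\ge|x_1|^p\}$ has order $p/(p-1)$ at infinity.*

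The following is the main result of this section.

**Theorem 3.1.** *If $P$ has order $q$ at infinity, then $N(\kappa)=O(\kappa^{1/q})$.*

**Corollary 3.1.** *We have $N(\kappa)=O(\sqrt\kappa)$ if $P$ is a pointed cone, a polyhedron containing no line, or a compact set. The same bound holds if $P$ is a cone containing lines, provided that $C_Y$ has interior.*

Theorem 3.1 follows by repeatedly doubling the margin.

**Proposition 3.2.** *Suppose that $P$ has order $q$ at infinity. There is a constant $\nu_*>0$ such that, if $\|d\|\le2$ and $0<\nu:=\mu(d)\le\nu_*$, then some polygonal path starting at $d$ has length $O(\nu^{1-1/q})$, satisfies $\mu\ge\nu/160$ throughout, and ends at an instance with $\mu\ge2\nu$.*

The difficulty is that a translation that helps the primal may harm the dual by a much larger amount. The next lemma supplies a height function separating nearly feasible points from the recession directions that threaten dual feasibility. The separation is much larger than $\nu$, which will let us move the two margins independently at small cost.

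**Lemma 3.1.** *Suppose that $P$ is unbounded and has order $q$ at infinity. There are constants $\gamma_1\in(0,1]$ and $K\ge1$ with the following property. Let $\|d\|\le3$ and $0<\nu\le\min\{1,\mu(d)\}$, and put*

$$\varepsilon:=\nu^{1-1/q},\qquad h:=\gamma_1\nu^{1/q}.$$

*Then there are an instance $d'$, with matrix $M'$ and objective $c'$, and a linear function $\eta$ with $|\eta|\le K$ on $Z$, such that:*

1. *$\|d'-d\|=O(\varepsilon)$, and $\mu\ge\nu/2$ on $[d,d']$;*
2. *$\eta(z)\ge h$ whenever $z\in Z$ and $\operatorname{dist}(M'z,C_Y)\le\nu/4$;*
3. *$\eta(\xi)\le\max\{c'(\xi),0\}$ for all $\xi\in Z_\infty$.*

We turn to the proofs.

**Proof of Proposition 3.1.** We may assume that $P$ is unbounded. Only small $D$ needs attention, since otherwise we can take $z'=z$ and a nearest $\xi$, and enlarge $L$.

In item 1, write $P=P_0+R$ with $P_0$ compact. Then $z=t(x^0,1)+(x',0)$ with $x^0\in P_0$, $x'\in R$ and $t\le D$. Normalizing both summands gives $z=\lambda\hat z+(1-\lambda)\xi$, where $\hat z\in Z$, $\xi\in Z_\infty$ and $\lambda=O(D)$. Thus $\|z-\xi\|=O(D)$, and $2z-\xi=2\lambda\hat z+(1-2\lambda)\xi$ lies in $Z$ when $\lambda\le1/2$.

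In item 2, take $\ell=(0,1,1)$ and $q=p/(p-1)$. Then

$$Z=\{(x_1,1-t,t)\mid 0\le t\le1,\ |x_1|^q\le(1-t)^{q-1}t\},$$

and $Z_\infty$ consists of $\xi=(0,1,0)$. Put $t':=2t+2|2x_1|^q$ and $z':=(2x_1,1-t',t')$. If $t'\le1/2$, then $(1-t')^{q-1}t'\ge t'/2\ge|2x_1|^q$, so $z'\in Z$. Moreover $\|z'-(2z-\xi)\|=O(|x_1|^q)=O(D^q)$. $\square$

**Proof of Lemma 3.1.** Note that $\nu\le\varepsilon$, that $h\le\gamma_1\varepsilon$, and that $h^q=\gamma_1^q\nu$. Implicit constants in this proof do not depend on $\gamma_1$, which we take sufficiently small.

The quantity $\max\{\operatorname{dist}(M\xi,C_Y),c(\xi)\}$ is the maximum of $\delta c(\xi)-y^tM\xi$ over all $y\in C_Y^*$ and $\delta\ge0$ with $\|y\|+\delta\le1$. By the minimax theorem, one such pair satisfies

$$\delta c(\xi)-y^tM\xi\ge\mu_D(d)\qquad\text{for all }\xi\in Z_\infty. \tag{3}$$

Let $v$ maximize $y^tv$ over $Q_d\cap B(0,\varepsilon)$, and put $F:=y^tv\ge0$. Define

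$$M':=M-\tfrac12v\ell^t,\qquad c':=c+\varepsilon f.$$

Since $Q_d$ contains $v$ and $B(0,\nu)$, we have $\mu_P\ge\nu/2$ on $[d,d']$. The left side of (3) does not decrease along this segment. This proves item 1.

Let $X:=\{z\in Z\mid\operatorname{dist}(M'z,C_Y)\le\nu/4\}$. We claim that

$$\max\{\operatorname{dist}(z,Z_\infty),\,c'(z)\}>h\qquad\text{for all }z\in X. \tag{4}$$

Suppose that $z$ violates (4). Take $\xi,z'$ as in (2), and $w\in C_Y$ with $\|M'z-w\|\le\nu/4$. Then $c(\xi)=c'(\xi)-\varepsilon\le O(h)-\varepsilon\le0$. Hence (3) gives $-y^tM'\xi\ge\nu+F/2$. Also $y^tM'z\ge-\nu/4$, because $y^tw\ge0$. The point $a:=Mz'-w$ belongs to $Q_d$ and satisfies

$$a=\tfrac12v+(M'z-w)+M'(z-\xi)+O(h^q).$$

Consequently $\|a\|\le\varepsilon/2+\nu/4+O(h)\le\varepsilon$, while

$$y^ta\ge\frac F2-\frac\nu4-\frac\nu4+\Big(\nu+\frac F2\Big)-O(\gamma_1^q\nu)>F.$$

This contradicts the choice of $v$ and proves (4).

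Apply the minimax theorem to $\max\{\|z-\xi\|,c'(z)\}$ on $X\times Z_\infty$. By (4), there are $g$ and $\alpha\ge0$ with $\|g\|+\alpha\le1$ such that $g^t(z-\xi)+\alpha c'(z)\ge h$ on this set. The function

$$\eta(z):=g^tz-\Big(\max_{\xi\in Z_\infty}g^t\xi\Big)\ell^tz+\alpha c'(z)$$

is bounded on $Z$ by a constant and satisfies items 2 and 3. $\square$

**Proof of Proposition 3.2.** If $P$ is bounded, apply Lemma 2.1 with $\sigma=\sqrt\nu$ and then translate by $(2\sqrt\nu/\gamma)a^0$. For small $\nu$, convexity gives $\mu\ge\nu$ throughout and $\mu\ge2\nu$ at the end. The length is $O(\sqrt\nu)$, which suffices. Assume from now on that $P$ is unbounded.

*Step 1: Preparation.* With $\varepsilon,h,K$ as in Lemma 3.1, put

$$\lambda_1:=\frac h{64K},\qquad \sigma:=\frac{8\nu}{\gamma\lambda_1},\qquad \tau_0:=\frac h4,\qquad r_0:=\frac\nu{160}.$$

Both $\lambda_1$ and $\sigma$ are $O(\varepsilon)$. Since $q>1$, we can choose $\nu_*\le1$ so that $\sigma\le1$ and $\tau_0\ge2\nu$.

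Apply Lemma 2.1 and then Lemma 3.1. This uses length $O(\varepsilon)$ and keeps $\mu\ge\nu/2$. Rename the resulting instance $d$. The second lemma only translates $Q_d$, so we still have $B(a^0,\gamma\sigma)\subseteq Q_d$ for some $a^0$ of bounded norm.

Define the closed convex set

$$W:=\{(Mz-w,\eta(z))\mid z\in Z,\ w\in C_Y\}$$

and its slices $S(\tau):=\{a\mid(a,\tau)\in W\}$. We call the last coordinate the height. The projection of $W$ to $\mathbb R^m$ is $Q_d$, and all heights lie in $[-K,K]$. Points of $W$ over $B(0,\nu/4)$ have height at least $h$. Put $S_-:=S(\tau_0)$, so that $\operatorname{dist}(0,S_-)\ge\nu/4$. The distance to an empty set is $\infty$.

For an affine map $\Lambda(\tau)=g_0+\tau g_1$ from $\mathbb R$ to $\mathbb R^m$, let $d_\Lambda$ have objective $c$ and matrix given by

$$M_\Lambda z:=Mz-(\ell^tz)g_0-\eta(z)g_1.$$

On $Z$ we have $M_\Lambda z=Mz-\Lambda(\eta(z))$. Two facts follow.

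* **(P)** If $B(\Lambda(\tau),r)\subseteq S(\tau)$ for some $\tau$, then $\mu_P(d_\Lambda)\ge r$.
* **(D)** If $\Lambda(\tau)\in S(\tau)$ for some $\tau>\tau_0$, then $\mu_D(d_\Lambda)\ge\min\{\tau_0,\operatorname{dist}(\Lambda(\tau_0),S_-)\}$.

Fact (P) is immediate. For (D), let $\xi\in Z_\infty$. If $\eta(\xi)\ge\tau_0$, then $c(\xi)\ge\tau_0$ by item 3 of Lemma 3.1. Otherwise, take any $w\in C_Y$. The segment in $W$ from $(M\xi-w,\eta(\xi))$ to $(\Lambda(\tau),\tau)$ contains a point $(a,\tau_0)$, and $a-\Lambda(\tau_0)=\beta(M_\Lambda\xi-w)$ for some $\beta\in(0,1)$. Hence $\|M_\Lambda\xi-w\|\ge\operatorname{dist}(\Lambda(\tau_0),S_-)$, which proves (D).

*Step 2: Translation.* Let $0\le\lambda\le\lambda_1$. By convexity, every point of the ball

$$B\big(\lambda a^0,\ (1-\lambda)\nu/4+\lambda\gamma\sigma\big) \tag{5}$$

is the projection of a point of $W$ of height at least $(1-\lambda)h-\lambda K\ge h/2$. The radius in (5) is at least $\nu/8=20r_0$.

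Take $\Lambda\equiv\lambda a^0$, and increase $\lambda$ from $0$ until $\lambda=\lambda_1$ or $\operatorname{dist}(\lambda a^0,S_-)=r_0$. This uses length $O(\varepsilon)$. By (5) and (D), we have $\mu\ge r_0$ throughout.

If $\lambda_1$ is reached, the radius in (5) is at least $8\nu$. Move the constant map $\Lambda$ a further distance $2\nu$ directly away from its nearest point in $S_-$; no move is needed if $S_-$ is empty. During this move $\mu_P\ge6\nu$, and the bound in (D) does not decrease and ends at $2\nu$ or more. In this case the proof is complete.

*Step 3: A second slice.* Otherwise, absorb the translation made so far into $M$, so that the stopping point is the origin. Translate $W$, its slices and $a^0$ accordingly. The point of $S_-$ nearest to the origin is $-r_0y$ for some unit vector $y$, and

$$S_-\subseteq\{a\mid y^ta\le-r_0\}. \tag{6}$$

The function $\phi(a):=\max\{\tau\mid(a,\tau)\in W\}-\tau_0$ is concave, and by (5) it is at least $h/4$ on $B(0,20r_0)$. Put $H:=\phi(0)\ge h/4$. Concavity and positivity give $\phi\le2H$ on $B(0,20r_0)$ and $\phi\ge19H/20$ on $B(0,r_0)$.

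Each $a\in B(0,r_0)$ can be written as $\frac78(-r_0y)+\frac18a'$ with $\|a'\|\le15r_0$. So $a$ is also the projection of a point of $W$ of height at most $\tau_0+H/4$. Therefore

$$B(0,r_0)\times[\tau_0+H/4,\ \tau_0+3H/4]\subseteq W. \tag{7}$$

Put $\tau_1:=\tau_0+H/2$ and $S_+:=S(\tau_1)$. We claim that

$$B(0,r_0)\subseteq S_+,\qquad S_-\subseteq2S_+,\qquad B(\lambda_1a^0,8\nu)\subseteq S_+. \tag{8}$$

The first inclusion follows from (7). The second follows by taking midpoints with $(0,\tau_0+H)\in W$. For the third, let $(a,\tau)\in W$ and define $\tau'$ by $\lambda_1\tau+(1-\lambda_1)\tau'=\tau_1$. Then

$$|\tau'-\tau_1|\le4\lambda_1K=h/16\le H/4.$$

Thus $(0,\tau')\in W$ by (7), and so $\lambda_1a\in S_+$. This shows that $S_+\supseteq\lambda_1Q_d\supseteq B(\lambda_1a^0,8\nu)$.

*Step 4: Tilting.* By (6) and (8), Lemma A.1 in the appendix applies with $r=2\nu$ and $\bar u=\lambda_1a^0$. Along the path $(u,v)$ that it provides, define $\Lambda$ by $\Lambda(\tau_1)=u$ and $\Lambda(\tau_0)=v$. Facts (P) and (D) give $\mu(d_\Lambda)\ge r_0$ throughout and $\mu(d_\Lambda)\ge2\nu$ at the end.

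The slope $g_1=2(u-v)/H$ travels a distance $O(\nu/h)=O(\varepsilon)$. The intercept $g_0=v-\tau_0g_1$ travels a distance $O(\lambda_1+\nu+\varepsilon)=O(\varepsilon)$. Hence the path of instances has length $O(\varepsilon)$. $\square$

**Proof of Theorem 3.1.** Scale so that $\|d\|=1$, and apply Proposition 3.2 repeatedly while the margin is at most $\nu_*$. The starting margins satisfy $\nu_{k+1}\ge2\nu_k$, so the total length is $O(\nu_*^{1-1/q})$. Decreasing $\nu_*$ makes this at most $1$, and the hypothesis $\|d\|\le2$ then persists. The number of safe steps is

$$\sum_kO(\nu_k^{-1/q})=O(\mu(d)^{-1/q})=O(C(d)^{1/q}).$$

The last instance has bounded condition number, so Theorem 2.1 finishes the chain in $O(1)$ steps. $\square$

**Proof of Corollary 3.1.** The first assertion follows from Theorem 3.1 and Proposition 3.1. For the second, the conic dual is a problem with data $(-A^t,-c,-b)$, pointed ground-set $C_Y^*$, and constraint cone $P^*\ne\mathbb R^n$. Passing to it is an isometry of data spaces that exchanges $\rho_P$ and $\rho_D$. It therefore preserves $C(d)$ and safe steps, and the first assertion applies, with $\kappa_0$ chosen for the dual. $\square$

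**4. Lower bounds.** The first theorem of this section shows that the square-root bound is exact in two common formats. Its second item includes linear and semidefinite programs in standard form.

**Theorem 4.1.** *We have $N(\kappa)\asymp\sqrt\kappa$ in each of the following cases.*

1. *$P$ is the sum of a compact convex set and a nonzero pointed closed convex cone, and $C_Y$ has interior and is not a half-space.*
2. *$P$ is a pointed cone or a polyhedron containing no line, $C_Y=\{0\}$, and $2\le m\le\dim P$.*

The second theorem shows that nonconic ground-sets realize every exponent between $1/2$ and $1$. Let $\mathcal L:=\{x\in\mathbb R^3\mid x_3\ge\|(x_1,x_2)\|\}$.

**Theorem 4.2.** *Suppose that $C_Y$ has interior; a single inequality, $C_Y=\mathbb R_+$, is allowed.*

1. *If $P=P_p$ with $p\ge2$, then $N(\kappa)\asymp\kappa^{1-1/p}$.*
2. *There is a closed convex set $P$, independent of $C_Y$, with $\mathcal L\subseteq P\subseteq\mathcal L-e_3$ and $N(\kappa)\asymp\kappa$.*

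The set in item 2 gives exactly the same function $\rho_D$ as the cone $\mathcal L$, for which $N(\kappa)=O(\sqrt\kappa)$.

All the upper bounds in these theorems were proved in §§2 and 3. Three of the four lower bounds come from cusps in the set of well-posed instances.

**Lemma 4.1.** *Let $\bar d\ne0$ and $p>1$. Suppose that, for all small $\varepsilon>0$:*

(a) *$\rho(d)=O(\varepsilon^p)$ whenever $\|d-\bar d\|\le\varepsilon$;*

(b) *some $d_\varepsilon$ satisfies $\|d_\varepsilon-\bar d\|=O(\varepsilon)$ and $\rho(d_\varepsilon)\gtrsim\varepsilon^p$.*

*Then $N(\kappa)\gtrsim\kappa^{1-1/p}$.*

**Proof.** Choose $\varepsilon\asymp\kappa^{-1/p}$ so that $C(d_\varepsilon)\le\kappa$. On $B(d_\varepsilon,\varepsilon)$ we have $\rho=O(\varepsilon^p)$, so the condition number exceeds $\kappa_0$ there. A chain from $d_\varepsilon$ must therefore leave this ball, using steps of length $O(\varepsilon^p)$. This takes $\gtrsim\varepsilon^{1-p}$ steps. $\square$

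By (1), we may check (a) and (b) with $\mu$ in place of $\rho$. When $C_Y$ has interior, fix a unit vector $\bar w\in\operatorname{int}C_Y$. We use two observations. First, if $\nu:=\mu(d)>0$, then $\nu\bar w\in Q_d$, so

$$Ax-bt-\nu\bar w\in C_Y\quad\text{for some }(x,t)\in Z. \tag{9}$$

Second, normalizing $(x,1)$ to lie in $Z$ shows that

$$x\in P,\quad Ax-b=\beta\bar w,\quad\beta>0\qquad\Longrightarrow\qquad\mu_P(d)\gtrsim\frac\beta{1+\|x\|}. \tag{10}$$

**Proof of Theorem 4.1.** We verify the hypotheses of Lemma 4.1 with $p=2$.

*Item 1.* Modulo its lineality space, $C_Y$ is a pointed cone with interior in dimension at least two. Hence it has a boundary point $\bar b\notin-C_Y$. There are unit vectors $y_0,y_1\in C_Y^*$ with $y_0^t\bar b>0$ and $y_1^t\bar b=0$. Put $\bar d:=(0,\bar b,-f)$.

Let $\|d-\bar d\|\le\varepsilon$ and $\nu:=\mu(d)>0$, and take $(x,t)$ from (9). Pairing (9) with $y_0$ gives $t=O(\varepsilon)$. By the hypothesis on $P$, we have $x=x'+O(t)$ with $x'\in R$. Then $f^tx'=1+O(\varepsilon)$, so $c^tx'<0$. Since $\|A\|\le\varepsilon$ and $\|b-\bar b\|\le\varepsilon$,

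$$Ax'\in C_Y+t\bar b+\nu\bar w+O(\varepsilon^2).$$

If $\nu$ exceeded a sufficiently large multiple of $\varepsilon^2$, we would have $Ax'\in C_Y$ and hence $\mu_D(d)=0$. This proves (a).

For (b), fix $x^0\in P$ and $(\hat x,0)\in Z_\infty$, and put

$$A:=(\varepsilon\bar b-\varepsilon^2\bar w)f^t,\qquad b:=Ax^0+\bar b-2\varepsilon\bar w,\qquad c:=-f.$$

At $x=x^0+\hat x/\varepsilon$ we have $Ax-b=\varepsilon\bar w$, so $\mu_P\gtrsim\varepsilon^2$ by (10). For $\xi\in Z_\infty$ we have $\operatorname{dist}(M\xi,C_Y)\ge-y_1^tM\xi=\varepsilon^2y_1^t\bar w$, so $\mu_D\gtrsim\varepsilon^2$.

*Item 2.* There are a vertex $x^0$ of $P$ and a vector $g_1$ such that $\|x-x^0\|\le g_1^t(x-x^0)$ on $P$. Put $\bar d:=(e_1g_1^t,\ (g_1^tx^0)e_1,\ f)$.

Let $d$ be feasible with $\|d-\bar d\|\le\varepsilon$. Every $x\in P$ satisfying the first equation has $\|x-x^0\|=O(\varepsilon)$. The second row of $A$ has norm at most $\varepsilon$, so it varies by only $O(\varepsilon^2)$ over these points. A change of $O(\varepsilon^2)$ in $b_2$ therefore destroys feasibility. This proves (a).

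For (b), fix $x^1\in\operatorname{relint}P$. Choose $g_2,\dots,g_m$ so that $g_1,\dots,g_m$ are linearly independent as functionals on the direction space of $P$. Let $A$ have rows $g_1^t,\varepsilon g_2^t,\dots,\varepsilon g_m^t$, and put

$$x^\varepsilon:=x^0+\varepsilon(x^1-x^0),\qquad b:=Ax^\varepsilon,\qquad c:=f.$$

The set $P$ contains a relative ball of radius $\asymp\varepsilon$ about $x^\varepsilon$. Its image under $x\mapsto Ax-b$ contains a ball of radius $\gtrsim\varepsilon^2$ about the origin. Thus $\mu_P\gtrsim\varepsilon^2$, while $\mu_D\ge1$. $\square$

**Proof of Theorem 4.2.** *Item 1.* Use $\ell=(0,1,1)$ and put $\bar d:=(0,\bar w,-e_2)$. Let $\|d-\bar d\|\le\varepsilon$ and $\nu:=\mu(d)>0$, and take $(x,t)$ from (9). On $Z$ we have $|x_1|+t\le2t^{1-1/p}$. Since $\bar w$ is interior, there is a constant $K_1$ such that

$$x_2Ae_2\in C_Y+(t+\nu-K_1\varepsilon t^{1-1/p})\bar w.$$

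Young's inequality gives $K_1\varepsilon t^{1-1/p}\le t+(K_1\varepsilon)^p$. If $\nu>(K_1\varepsilon)^p$, then $x_2Ae_2\in\operatorname{int}C_Y$, which forces $x_2>0$ and $Ae_2\in C_Y$. As $c_2<0$, this gives $\mu_D(d)=0$, a contradiction. So (a) of Lemma 4.1 holds.

For (b), put

$$Ax:=\big(\varepsilon x_1-(\varepsilon/3)^px_2\big)\bar w,\qquad b:=\bar w,\qquad c:=-e_2.$$

At $x=(3/\varepsilon,(3/\varepsilon)^p)$ we have $Ax-b=\bar w$, so $\mu_P\gtrsim\varepsilon^p$ by (10). Also $\mu_D=(\varepsilon/3)^p\operatorname{dist}(-\bar w,C_Y)\gtrsim\varepsilon^p$.

*Item 2.* Here the well-posed instances near one point will fall into infinitely many separate thin pockets. For $k\ge1$ define

$$T_k:=100\cdot4^k,\qquad \xi^k:=(\cos2^{-k},\sin2^{-k},1),\qquad x^k:=T_k\xi^k-e_3,$$

$$P:=\operatorname{cl}\big(\operatorname{conv}\{0,x^1,x^2,\dots\}+\mathcal L\big).$$

Then $\mathcal L\subseteq P\subseteq\mathcal L-e_3$, so $R=\mathcal L$. We use $\ell=(e_3,2)$.

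The open sets $U_k:=\{s\in\operatorname{int}\mathcal L\mid s^tx^k<0\}$ are pairwise disjoint. To see this, let $j<k$ and $\Delta:=2^{-j}-2^{-k}\ge2^{-j-1}$. Every $s\in\operatorname{int}\mathcal L$ satisfies

$$s^t(\xi^j+\xi^k)\ge\big(2-2\cos(\Delta/2)\big)s_3\ge\frac{\Delta^2s_3}5\ge\frac{4^{-j}s_3}{20}.$$

Membership in $U_j\cap U_k$ would give $s^t(\xi^j+\xi^k)<(1/T_j+1/T_k)s_3\le4^{-j}s_3/50$, which is impossible.

Put $\bar s:=(-1,0,1)$ and $\bar d:=(-\bar w\bar s^t,\ \bar w/2,\ -e_3)$. Fix a closed ball $\mathcal B$ about $\bar d$ so small that, throughout $\mathcal B$, we have $b\in\operatorname{int}C_Y$ and $c(\xi)<0$ on $Z_\infty$. For well-posed $d\in\mathcal B$, consider the convex set

$$Y(d):=\{y\in C_Y^*\mid -A^ty\in\operatorname{int}\mathcal L\}.$$

Relation (3) uses only the minimax theorem, so it holds here. It yields $\hat y\in Y(d)$ with $\|\hat y\|\le1$ and $-\hat y^tM\xi\ge\mu_D(d)$ on $Z_\infty$.

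Let $y\in Y(d)$ and $s:=-A^ty$. A feasible point $x$ satisfies $s^tx\le-b^ty<0$. By the definition of $P$, it follows that $s\in U_k$ for some $k$. Since $Y(d)$ is connected and the sets $U_k$ are open and disjoint, this index $k=k(d)$ does not depend on $y$. It is also locally constant in $d$, because the same $y$ serves for nearby data. Taking $y=\hat y$ gives

$$\mu_D(d)\le s^t\xi^{k(d)}<s_3/T_{k(d)}=O(1/T_{k(d)}). \tag{11}$$

Now put

$$s^k:=\Big(-\cos2^{-k},\,-\sin2^{-k},\,1+\frac1{4T_k}\Big),\qquad d_k:=(-\bar w(s^k)^t,\ \bar w/2,\ -e_3).$$

Then $(s^k)^tx^k\le-3/4$, so $\mu_P(d_k)\gtrsim1/T_k$ by (10). Also $(s^k)^tx\ge1/(4T_k)$ for $(x,0)\in Z_\infty$, so $\mu_D(d_k)\gtrsim1/T_k$. Thus $C(d_k)=O(T_k)$. Moreover $d_k\to\bar d$, and $k(d_k)=k$ for large $k$.

The segment of a safe step consists of well-posed instances. Hence a chain starting at $d_k$ keeps the index $k$ until it leaves $\mathcal B$. Until then, by (11), its steps have length $O(1/T_k)$ and its condition numbers exceed $\kappa_0$, provided $k$ is large. It therefore needs $\gtrsim T_k$ steps. Because $T_{k+1}=4T_k$ and $N$ is nondecreasing, we conclude that $N(\kappa)\gtrsim\kappa$. $\square$

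**5. Concluding remarks.** The results of [4] show that conic and nonconic problems have much the same local condition theory. The results above show that their sets of well-posed instances differ in the large. Among ground-sets containing no line, the worst growth of $N(\kappa)$ is $\sqrt\kappa$ for cones and $\kappa$ in general.

Some hypotheses are needed for a polynomial lower bound. If $P$ is bounded and $C_Y$ has interior, translation by $-\lambda\bar w$ raises the margin by at least a constant multiple of $\lambda$, so $N(\kappa)=O(\log\kappa)$. Also, our lower bounds concern only methods whose changes of data are limited by $\rho(d)$. They do not restrict methods that rescale the problem or that pass through infeasible instances.

Two questions remain open here. We have not determined how the constants depend on the dimensions. Nor do we know whether $O(\sqrt\kappa)$ holds for conic problems with both free variables and equations, that is, when $P$ contains a line and $C_Y$ has empty interior.

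**Appendix.** We record the characterization of the distances to infeasibility used in §2, and prove the geometric lemma used in §3.

**Proposition A.1** (Freund and Ordóñez [4, Theorems 4.1 and 4.2, Lemmas 2.1 and 2.2]). *For every instance $d$,*

$$\rho_P(d)=\min\big\{\max\{\|A^ty+s\|,|b^ty-u|\}\ \big|\ y\in C_Y^*,\ \|y\|=1,\ (s,u)\in C^*\big\},$$

$$\rho_D(d)=\min\big\{\max\{\operatorname{dist}(Ax,C_Y),\,c^tx\}\ \big|\ x\in R,\ \|x\|=1\big\}.$$

The cited theorems give each formula when the corresponding problem is feasible. The cited lemmas show that the right side vanishes when it is infeasible.

**Lemma A.1.** *Let $S_-,S_+\subseteq\mathbb R^m$ be closed convex sets, let $y$ be a unit vector, and let $0<r_0\le r$. Suppose that*

$$S_-\subseteq\{a\mid y^ta\le-r_0\},\qquad S_-\subseteq2S_+,\qquad B(0,r_0)\cup B(\bar u,4r)\subseteq S_+.$$

*Then there is a polygonal path $(u,v)$ starting at $(0,0)$ along which*

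$$B(u,r_0)\subseteq S_+\quad\text{and}\quad\operatorname{dist}(v,S_-)\ge r_0,$$

*and at whose end both statements hold with $r$ in place of $r_0$. The point $v$ travels a distance at most $\|\bar u\|+40r$, and $u-v$ travels a distance at most $42r$.*

**Proof.** Let $\psi$ be the support function of $S_+$, and define

$$\pi(u):=\min\{\psi(e)-e^tu\mid\|e\|=1,\ e^ty\ge-1/2\}.$$

The minimum is attained, possibly with value $+\infty$, because $\psi$ is lower semicontinuous. We choose $u_1\in[0,\bar u]$ with $\pi(u_1)\ge3r$, and a vector $v_1$, as follows.

If $\pi(0)\ge3r$, put $u_1:=0$ and $v_1:=ry$.

Otherwise $\pi$ is finite and continuous, and $\pi(\bar u)\ge4r$. Choose $u_1\in(0,\bar u)$ with $\pi(u_1)=3r$, and let $\bar e$ attain this minimum. The affine function $\psi(\bar e)-\bar e^tu$ equals $3r$ at $u_1$ and is at least $4r$ at $\bar u$, so $\bar e^tu_1<0$. Since $0\le\psi(\bar e)=3r+\bar e^tu_1$, we obtain

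$$-3r\le\bar e^tu_1<0,\qquad S_-\subseteq2S_+\subseteq\{a\mid\bar e^ta\le6r\}.$$

Put $v_1:=20r(y+\bar e)$. Then $y^tv_1\ge10r$ and $\bar e^tv_1\ge10r$.

In both cases take the path

$$(0,0)\ \to\ (0,v_1)\ \to\ (u_1,\ v_1+u_1)\ \to\ (u_1+2ry,\ v_1+u_1).$$

The length bounds are immediate. On the first leg $y^tv\ge0$, so $\operatorname{dist}(v,S_-)\ge r_0$. On the other two legs we have $y^tv=r$ in the first case and $\bar e^tv\ge7r$ in the second, so $\operatorname{dist}(v,S_-)\ge r$.

It remains to check $u$. Put $u_2:=u_1+2ry$ and let $e$ be a unit vector. If $e^ty\ge-1/2$, then $\psi(e)-e^tu_2\ge\pi(u_1)-2r\ge r$. If $e^ty<-1/2$, then $\psi(e)-e^tu_2\ge-2re^ty>r$, because $u_1\in S_+$. Hence $B(u_2,r)\subseteq S_+$. The set of $u$ with $B(u,r_0)\subseteq S_+$ is convex and contains $0$, $\bar u$ and $u_2$, so it contains the whole path of $u$. $\square$

**References**

[1] Beltrán, C., J.-P. Dedieu, G. Malajovich, M. Shub. 2010. Convexity properties of the condition number. *SIAM J. Matrix Anal. Appl.* **31**(3) 1491–1506.

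[2] Beltrán, C., M. Shub. 2009. Complexity of Bezout's theorem VII: Distance estimates in the condition metric. *Found. Comput. Math.* **9**(2) 179–195.

[3] Epelman, M., R. M. Freund. 2002. A new condition measure, preconditioners, and relations between different measures of conditioning for conic linear systems. *SIAM J. Optim.* **12**(3) 627–655.

[4] Freund, R. M., F. Ordóñez. 2005. On an extension of condition number theory to nonconic convex optimization. *Math. Oper. Res.* **30**(1) 173–194.

[5] Freund, R. M., J. R. Vera. 1999. Some characterizations and properties of the "distance to ill-posedness" and the condition measure of a conic linear system. *Math. Programming* **86**(2) 225–260.

[6] Gehring, F. W., B. P. Palka. 1976. Quasiconformally homogeneous domains. *J. Analyse Math.* **30** 172–199.

[7] Nguyen, V. 2026. Attainment boundaries and escape rates in asymptotically conic optimization. Preprint, arXiv:2608.10341.

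[8] Peña, J. 2000. Understanding the geometry of infeasible perturbations of a conic linear system. *SIAM J. Optim.* **10**(2) 534–550.

[9] Renegar, J. 1994. Some perturbation theory for linear programming. *Math. Programming* **65**(1) 73–91.

[10] Renegar, J. 1995. Linear programming, complexity theory, and elementary functional analysis. *Math. Programming* **70**(3) 279–351.

[11] Shub, M. 2009. Complexity of Bezout's theorem VI: Geodesics in the condition (number) metric. *Found. Comput. Math.* **9**(2) 171–178.

[12] Yıldırım, E. A., S. J. Wright. 2002. Warm-start strategies in interior-point methods for linear programming. *SIAM J. Optim.* **12**(3) 782–810.
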